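# How Online Must PAC-Bayes Learning Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online PAC-Bayesian bounds allow the prior of each round to be learnt from all earlier data. We ask how far this ordering can be relaxed, by letting each prior read any prescribed set of the other data. For arbitrary data distributions and confidence parameter $\delta\le10^{-3}$, we find the optimal bound for every such pattern, within a factor 11. For iid data, we find it for every pattern at fixed confidence, and show that its dependence on $\delta$ cannot be improved in general. Our main example concerns patterns in which no two priors read each other's datum. These obey the same variance bound as online priors. Yet on $m$ fair coin flips, such priors can all predict correctly with probability $\exp(-m^{o(1)})$, so no power of $\log(1/\delta)$ can serve as a confidence term. The example is a nonlinear index code of length $m^{o(1)}$ for a tournament, where linear codes over any field need length $\sqrt m$.

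## 1 Introduction

A PAC-Bayesian bound is informative only when the prior is close to a good posterior, so one wants to learn priors from data. Haddouche and Guedj (2022) do this with one prior $P_i$ and one posterior $Q_i$ for each datum $z_i$. Suppose that the loss lies in $[0,K]$ and that $P_i$ depends only on $z_1,\dots,z_{i-1}$. They prove, for any data distribution and any fixed $\lambda>0$, that with probability $1-\delta$,

$$\Delta(Q)\le \frac1\lambda\sum_{i=1}^m\mathrm{KL}(Q_i\|P_i)+\frac{\lambda mK^2}{2}+\frac{\log(1/\delta)}{\lambda}.\tag{1}$$

Here $\Delta(Q)$ is the cumulative conditional risk minus the cumulative empirical loss. The case $Q=P$ is their test bound, a form of progressive validation (Blum et al., 1999).

Later work treated heavy tails (Haddouche and Guedj, 2023), uniformity in time (Chugg et al., 2023) and Wasserstein distances (Viallard et al., 2023). The sequential results of these papers all keep a filtration. Another line of work describes dependence among the data by a graph (Ralaivola et al., 2010; Abélès et al., 2024).

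In (1), the posteriors may depend on the whole sample. The order of the rounds only specifies which data each prior reads, and on which data each risk is conditioned. Other specifications are natural: delayed feedback, sliding windows, cross-validation, or parties who share data in one direction only. We study what becomes of (1) under all of them.

**Our contributions.** The first two terms of (1) survive under every pattern of access. The confidence term changes as follows.

- For arbitrary data, it is governed by a partial order in which one round precedes another when the latter reads the former's datum and everything the former reads. We give matching upper and lower bounds for every pattern (Thm. 2.3).
- For iid data, it is governed by the groups of rounds which all read one another. The bounds match for every pattern at fixed confidence, and our dependence on $\delta$ is attained exactly by some patterns (Thm. 3.2).
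- When no two rounds read each other, the iid bound has the online rate $\sqrt m$. We show that even then, its dependence on $\delta$ must exceed every power of $\log(1/\delta)$ (Thm. 4.1). This requires going beyond a rank barrier which holds for all linear constructions.

**Outline.** Sec. 2 sets up the framework and treats arbitrary data. Sec. 3 treats iid data, and Sec. 4 presents the main example. Appendix A recalls standard tools, and Appendix B contains the proofs.

## 2 An optimal PAC-Bayesian bound for any access structure

**Framework.** A *problem* consists of a standard Borel data space $\mathcal Z$, a law $\mu$ for the sample $(z_1,\dots,z_m)$, a predictor space $\mathcal H$ and a measurable loss $\ell:\mathcal H\times\mathcal Z\to[0,K]$. We write $[m]=\{1,\dots,m\}$ and $z_A=(z_j)_{j\in A}$.

**Definition 2.1.** An *access structure* is a family $N=(N_i)_{i\in[m]}$ with $N_i\subseteq[m]\setminus\{i\}$. Round $i$ *reads* round $j$ if $j\in N_i$. A sequence of priors $P=(P_i)$ is *$N$-predictive* if each $P_i$ is a stochastic kernel from $z_{N_i}$ to $\mathcal H$.

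Let $R_i(h)=\mathbb E[\ell(h,z_i)\mid z_{N_i}]$, defined through a regular conditional law. For iid data this is the usual population risk. For posteriors $Q=(Q_i)$, which may depend on the whole sample, set

$$\Delta(Q)=\sum_{i=1}^m\mathbb E_{h\sim Q_i}\big[R_i(h)-\ell(h,z_i)\big],\qquad \mathrm{KL}(Q\|P)=\sum_{i=1}^m\mathrm{KL}(Q_i\|P_i).$$

The online setting is $N_i=[i-1]$.

The best possible bound, denoted $\Gamma_N(B,\delta)$, is the smallest $g$ such that $\mathbb P(\Delta(Q)>g)\le\delta$ for all problems, all $N$-predictive priors and all posterior kernels with $\mathrm{KL}(Q\|P)\le B$ almost surely.

**Definition 2.2.** The *recall order* of $N$ is the strict partial order

$$j\prec i\iff N_j\cup\{j\}\subseteq N_i.$$

For $L>0$, define

$$W_N(L)=\max\Big\{\sum_{i=1}^m b_i\;:\;b\in[0,1]^m,\ \ \sum_{i\in C}b_i^2\le L\ \text{ for every chain } C \text{ of}\prec\Big\}.$$

**Theorem 2.3.** *Let $N$ be any access structure, let $\delta\in(0,1)$ and put $L=\frac12\log(1/\delta)$.*

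*(i) For any problem and any $N$-predictive priors, with probability at least $1-\delta$, simultaneously for all $\lambda>0$ and all $Q$,*

$$\Delta(Q)\le\frac{\mathrm{KL}(Q\|P)}{\lambda}+\frac{\lambda mK^2}{2}+K\,W_N(L).$$

*(ii) If $\delta\le10^{-3}$, then for every $B\ge0$,*

$$\frac1{11}\le\frac{\Gamma_N(B,\delta)}{K\big(\min\{m,\sqrt{2mB}\}+W_N(L)\big)}\le1.$$

The proof is given in Appendix B.1.

**Analysis of the confidence term.** In the online setting, $[m]$ is a single chain and $W_N(L)=\min\{m,\sqrt{mL}\}$. Since $K\sqrt{mL}\le\lambda mK^2/8+\log(1/\delta)/\lambda$, we recover (1) with $5/8$ in place of $1/2$.

In general, let $w(N)$ be the size of the largest antichain of $\prec$. For $L\ge1$,

$$w(N)\le W_N(L)\le\sqrt{w(N)\,mL}.$$

For the first inequality, take $b$ to be the indicator of an antichain. For the second, split $[m]$ into $w(N)$ chains by Dilworth's theorem and apply Cauchy–Schwarz. This gives a simple criterion.

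**Corollary 2.4.** *Fix $\delta\le10^{-3}$. Along any sequence of structures and budgets with $m\to\infty$, we have $\Gamma_N(B,\delta)=o(m)$ if and only if $B=o(m)$ and $w(N)=o(m)$.*

**Delays versus forgetting.** Suppose that each prior misses only the $\tau$ most recent data. Then $w(N)\le\tau+1$, and the confidence term grows by a factor at most $\sqrt{\tau+1}$.

Suppose instead that $m=2n$, and that each round $i>n$ reads its whole past except $z_{i-n}$. For $n<j<i$ we have $i-n\in N_j\setminus N_i$, so the last $n$ rounds form an antichain. Omitting one old datum per round thus rules out any sublinear bound.

A sliding window of length $r\ge1$ similarly has $w(N)\ge m-r$. In these examples, (1) still controls the risk given the *entire* past. What cannot be controlled is the risk given the data available to the prior.

**Comparison with previous work.** Gatmiry and Schneider (2024) study *regret* under access structures. They bound it by the program of Definition 2.2 with $L=1$, but with constraints over all sequences of rounds in which each reads its predecessors. They prove tightness for transitive structures, using signs of Brownian increments, and we reuse that construction.

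The new step here is a secret-sharing argument which reduces *every* structure to its recall order. It also shows that the two questions have different answers: a window of length $m/10$ allows regret $O(\sqrt m)$, while $\Gamma_N$ is linear in $m$.

## 3 A PAC-Bayesian bound for independent data

The lower bound on the confidence term in Thm. 2.3 uses dependent data. Let $\Gamma_N^{\rm iid}$ be defined as $\Gamma_N$, but over iid problems only.

**Definition 3.1.** A *clique* is a nonempty set of rounds in which each reads all the others. For a probability distribution $\nu$ on cliques, let $\nu_i=\nu\{C:i\in C\}$. Define

$$V_N=\max_\nu\sum_{i=1}^m\sqrt{\nu_i}.$$

**Theorem 3.2.** *(i) For any $N$, any independent data and any $N$-predictive priors, $\mathbb E[\Delta(P)^2]\le K^2V_N^2/4$. Moreover, with probability at least $1-\delta$, simultaneously for all $\lambda>0$ and all $Q$,*

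$$\Delta(Q)\le\frac{\mathrm{KL}(Q\|P)}{\lambda}+\frac{\lambda mK^2}{2}+\frac{KV_N}{2}\sqrt{\frac1\delta-1}.$$

*(ii) For every $N$, every $B\ge0$ and every $\delta\le10^{-3}$,*

$$\Gamma^{\rm iid}_N(B,\delta)\ge K\max\Big\{\tfrac12\min\{m,\sqrt{mB}\},\ \tfrac14V_N\Big\}.$$

*(iii) For every $\delta=2^{-k}$ with integer $k\ge1$, there are a structure, an iid problem and $N$-predictive priors such that $\Delta(P)\ge\frac{KV_N}2\sqrt{1/\delta-1}$ with probability at least $\delta$.*

The proof is given in Appendix B.2.

**Analysis of the bound.** At any fixed $\delta\le10^{-3}$, the optimal iid bound has order $K(\min\{m,\sqrt{mB}\}+V_N)$, uniformly over structures. For cross-validation with $r$ equal folds, $V_N=\sqrt{rm}$. For leave-one-out priors, $V_N=m$, in agreement with the classical parity example (Kearns and Ron, 1999).

The program defining $V_N$ has the same form as the independent set program of Gatmiry and Schneider (2024), with cliques in place of independent sets. Our proof of (ii) follows their idea of drawing one random variable per set.

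**One-way structures.** Call $N$ *one-way* if no two rounds read each other. All cliques are then singletons, so $V_N=\sqrt m$. A single reciprocal pair gives $V_N\ge\sqrt{m+2}$. One-way structures are therefore exactly those which share the online value of $V_N$, and they satisfy the martingale variance bound $mK^2/4$.

## 4 One-way priors admit no polylogarithmic confidence term

If $N$ has no directed cycle and the data are iid, then (1) applies after relabelling the rounds. The example behind Thm. 3.2(iii), on the other hand, uses large cliques. One might therefore hope to extend (1) to one-way structures, perhaps with a higher power of $\log(1/\delta)$. This is impossible, even in the simplest problem.

The *coin problem* has $\mathcal Z=\mathcal H=\{-1,1\}$, iid uniform data and loss $\ell(h,z)=K\mathbf 1\{h\ne z\}$. Every predictor has risk $K/2$.

**Theorem 4.1.** *There are absolute constants $c,C,\delta_0>0$ such that the following hold for the coin problem.*

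*(i) For every $m\ge16$, there are a one-way structure $N$ and $N$-predictive priors whose $m$ empirical losses all vanish, so that $\Delta(P)=Km/2$, with probability at least*

$$\exp\Big(-e^{C(\log m\,\log\log m)^{2/3}}\Big)=\exp\big(-m^{o(1)}\big).$$

*(ii) Let $\delta\le\delta_0$ and $t=\log\log(1/\delta)$. For every $m$, there are a one-way structure $N$ and $N$-predictive priors such that, with probability greater than $\delta$,*

$$\Delta(P)\ge\frac K7\min\Big\{m,\ \sqrt m\,\exp\Big(\frac{c\,t^{3/2}}{\log t}\Big)\Big\}.$$

The proof is given in Appendix B.4. Taking $\delta$ to be half the probability in (i) shows that even a much slower rate in $m$ does not help.

**Corollary 4.2.** *There are no constants $C,\varepsilon>0$ such that $\Gamma_N^{\rm iid}(0,\delta)\le CKm^{1-\varepsilon}\log^C(e/\delta)$ for all one-way $N$ and all $\delta$.*

**Links with index coding.** Predicting all the coins at once is a guessing game on a directed graph (Riis, 2007). An *index code* of length $\Lambda$ for $N$ (Bar-Yossef et al., 2011) is a map $H$ on $\{0,1\}^m$ with at most $2^\Lambda$ values, such that each $x_i$ is a function of $H(x)$ and $x_{N_i}$. If every round decodes as though $H$ took its most likely value, then all rounds are correct with probability at least $2^{-\Lambda}$. Thm. 4.1 rests on the following construction, proved in Appendix B.3.

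**Proposition 4.3.** *For every integer $D\ge2$, there is an explicit one-way structure on $n_D$ rounds with an index code of length $\Lambda_D$, where*

$$\log n_D=\Theta(D^3\log^2D),\qquad\log\Lambda_D=O(D^2\log^2D).$$

Enlarging the sets $N_i$ preserves the code, so the structure can be completed to a tournament.

**Why linear constructions do not suffice.** A code with linear encoding and decoding over a field, using $r$ symbols, yields a matrix $M$ of rank at most $r$ with $M_{ii}=1$ and $M_{ij}=0$ for $j\notin N_i\cup\{i\}$. If $N$ is one-way, the entrywise product of $M$ and $M^\top$ is the identity. Hence $m\le r^2$. This is the fooling-set bound of Dietzfelbinger et al. (1996), which Friesen et al. (2015) showed to be asymptotically tight.

For the same reason, priors which predict parities of what they read are all correct with probability at most $2^{-\sqrt m}$. That is compatible with a confidence term of order $\sqrt m\log(1/\delta)$, which is the one in (1) when $\lambda=m^{-1/2}$.

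**Comparison with previous work.** Lubetzky and Stav (2009) separated nonlinear from linear index coding by using different fields on different parts of a graph. Blasiak et al. (2011) composed codes over different fields through lexicographic products. On a one-way structure, each part or factor is itself one-way, so these combinations of linear codes still have length at least $\sqrt m$. To our knowledge, Proposition 4.3 is the first construction below that length.

Its low-rank matrices, one for each of several primes, are of the kind used by Frankl and Wilson (1981), Alon (1998) and Alon and Lubetzky (2007). They are symmetric, so using them directly would create reciprocal pairs. The new step is to write each bit as the total parity plus several partial parities. Each partial parity involves only rounds lying *strictly* on one side of the given round in some order. We recover each of them over its own prime field. Strictness prevents reciprocal pairs within a field, and divisibility prevents them between fields.

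## 5 Conclusion

For arbitrary data, the recall order determines how far online PAC-Bayesian bounds extend beyond the online order. For iid data, cliques determine this at fixed confidence. High confidence requires more than the absence of reciprocal pairs, although that condition already gives the martingale variance.

We do not determine the exact dependence on $\delta$ for one-way structures. For large $m$, the worst-case factor multiplying $K\sqrt m$ lies between $\exp((\log\log(1/\delta))^{3/2-o(1)})$ and $\delta^{-1/2}$. Our example is also asymptotic, and its priors are designed adversarially. It does not exclude better bounds under assumptions such as stability of the priors.

## A Background

We use the following standard facts.

**Change of measure.** For bounded $\phi$, we have $\mathbb E_Q\phi\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^\phi$.

**Hoeffding's lemma.** A centred variable $X$ with values in an interval of length $a$ satisfies $\mathbb Ee^{\theta X}\le e^{\theta^2a^2/8}$. The same holds conditionally.

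**Cantelli's inequality.** If $\mathbb EX=0$ and $\mathbb EX^2\le\sigma^2$, then $\mathbb P(X>\sigma\sqrt{1/\delta-1})\le\delta$.

**Hoeffding's decomposition.** For independent $z_1,\dots,z_m$, the space of square-integrable functions of the sample is an orthogonal sum of subspaces indexed by $S\subseteq[m]$. Write $F=\sum_SF_S$ accordingly. If $F$ depends only on $z_A$, then $F_S=0$ unless $S\subseteq A$. If $F$ integrates to zero in $z_i$, then $F_S=0$ unless $i\in S$.

**Cameron–Martin formula.** Let $\beta$ be a standard Brownian motion on $[0,L]$. Under the law $\mathbb P'$ with density $e^{\beta_L-L/2}$, it acquires drift 1. The density has second moment $e^L$, so by Cauchy–Schwarz,

$$\mathbb P'(A)^2\le e^L\,\mathbb P(A)\quad\text{for every event }A.\tag{2}$$

**Chebyshev's estimate.** The $r$-th prime is $\Theta(r\log r)$.

## B Proofs

Throughout, set

$$X_i=\frac1K\,\mathbb E_{h\sim P_i}\big[R_i(h)-\ell(h,z_i)\big],$$

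so that $\Delta(P)=K\sum_iX_i$. The variable $X_i$ is a function of $z_{N_i\cup\{i\}}$. Given $z_{N_i}$, it is centred by Fubini's theorem, and it lies in an interval of length 1.

The first lemma handles the KL term for every structure.

**Lemma B.1.** *For every sample, every $\lambda>0$ and every $Q$,*

$$\Delta(Q)\le\Delta(P)+\frac{\mathrm{KL}(Q\|P)}\lambda+\frac{\lambda mK^2}2.$$

*Moreover, $\Gamma_N(B,\delta)\ge\Gamma^{\rm iid}_N(B,\delta)\ge\frac K2\min\{m,\sqrt{mB}\}$.*

*Proof.* Fix the sample. The function $\phi_i=R_i-\ell(\cdot,z_i)$ takes values in $[-K,K]$. Change of measure and Hoeffding's lemma under $P_i$ give

$$\lambda(\mathbb E_{Q_i}\phi_i-\mathbb E_{P_i}\phi_i)\le\mathrm{KL}(Q_i\|P_i)+\lambda^2K^2/2.$$

Summing over $i$ proves the first claim.

For the second, take the coin problem with uniform priors. Let $Q_i$ put mass $\frac12+\eta$ on $z_i$, where $\eta=\frac12\min\{1,\sqrt{B/m}\}$. Then $\mathrm{KL}(Q_i\|P_i)\le\chi^2(Q_i\|P_i)=4\eta^2\le B/m$, and $\Delta(Q)=Km\eta$ for every sample. ∎

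### B.1 Proof of Thm. 2.3

**Lemma B.2.** *For every $L>0$, we have $\mathbb P\big(\sum_iX_i>W_N(L)\big)\le e^{-2L}$.*

*Proof.* Call this event $A$, and suppose that $\mathbb P(A)>e^{-2L}$. Put $b_i=\max\{0,\mathbb E[X_i\mid A]\}\in[0,1]$.

Let $C$ be a chain and let $v=\sum_{i\in C}b_i^2$. If $j\prec i$, then $X_j$ is a function of $z_{N_i}$. We can therefore apply the conditional Hoeffding lemma repeatedly, starting from the top of $C$, to get

$$\mathbb E\exp\Big(4\sum_{i\in C}b_iX_i\Big)\le e^{2v}.$$

By Jensen's inequality,

$$4v=\mathbb E\Big[4\sum_{i\in C}b_iX_i\,\Big|\,A\Big]\le\log\frac{e^{2v}}{\mathbb P(A)}\le2v+2L.$$

Thus $v\le L$ for every chain, and $b$ is feasible in Definition 2.2. It follows that $\mathbb E[\sum_iX_i\mid A]\le\sum_ib_i\le W_N(L)$, which contradicts the definition of $A$. ∎

Lemmas B.1 and B.2 prove part (i). Optimising $\lambda$ and using $\Delta(Q)\le Km$ proves the upper bound in (ii).

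For the lower bound, we show that the data can hide everything outside the recall order. The masks are those of additive secret sharing (see Benaloh and Leichter, 1988).

**Lemma B.3.** *Let $\xi_1,\dots,\xi_m$ be random signs with $\mathbb E[\xi_i\mid(\xi_j)_{j\prec i}]=0$ for all $i$. There are a problem and $N$-predictive priors for which $X_i=\xi_i/2$ for all $i$.*

*Proof.* Let $(r_{ij})_{i,j\in[m]}$ be iid uniform signs, independent of $\xi$. Define

$$h_i=\prod_{j\in N_i}r_{ij},\qquad y_i=\xi_ih_i,\qquad z_i=(y_i,r_{1i},\dots,r_{mi}).$$

Take $\mathcal H=\{-1,1\}$ and $\ell(h,z)=\frac K2(1-hy)$, where $y$ is the first coordinate of $z$. Let $P_i$ be the Dirac mass at $h_i$. It is $N$-predictive because $r_{ij}$ is stored in $z_j$.

Fix $i$. The vector $z_{N_i}$ consists of the masks $\mathbf r=(r_{kl})_{k\in[m],\,l\in N_i}$ and the labels $y_j$ with $j\in N_i$. These labels are of two kinds.

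- If $j\prec i$, then $y_j$ is a function of $\xi_j$ and $\mathbf r$.
- Otherwise there is some $l\in N_j\setminus N_i$. The factor $r_{jl}$ of $y_j$ appears neither in $\mathbf r$ nor in any other label. The labels of this kind are therefore iid uniform signs, jointly independent of $(\xi,\mathbf r)$.

So $z_{N_i}$ is a function of $(\xi_j)_{j\prec i}$ and of a random vector independent of $\xi$. Hence $\mathbb E[y_i\mid z_{N_i}]=h_i\,\mathbb E[\xi_i\mid z_{N_i}]=0$, and $R_i\equiv K/2$. Since $h_iy_i=\xi_i$, we get $X_i=\xi_i/2$. ∎

*Proof of the lower bound in (ii).* As $\delta\le10^{-3}$, we have $L>3$. Let $b$ attain $W=W_N(L)$.

Following the transfer map of Stanley (1986), let $t_i$ be the maximum of $\sum_{j\in C}b_j^2$ over chains $C$ with top element $i$. The interval $I_i=[t_i-b_i^2,t_i]$ lies in $[0,L]$. If $j\prec i$, then $t_j\le t_i-b_i^2$, so $I_j$ ends no later than $I_i$ begins.

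Let $\xi_i$ be the sign of the increment of a Brownian motion over $I_i$, or an independent uniform sign if $b_i=0$. By independence of increments, Lemma B.3 applies. It gives a problem with

$$\Delta(P)=\frac{KW}2\,T,\qquad T=\frac1W\sum_i\xi_i.$$

For $u\ge2$, rescaling a feasible vector shows that $W_N(u^2L/4)\le uW/2$. Lemma B.2 then gives $\mathbb P(T>u)\le e^{-u^2L/2}$. Under the law $\mathbb P'$ with drift 1, inequality (2) yields

$$\mathbb E'(T-2)_+\le\int_2^\infty e^{L/2-u^2L/4}\,du\le\frac{e^{-L/2}}L<0.075.$$

Let $\Phi$ be the standard normal distribution function. By concavity on $[0,1]$, we have $\mathbb E'\xi_i=2\Phi(b_i)-1\ge0.68\,b_i$. Hence $\mathbb E'T\ge0.68$. Taking expectations in

$$T\le\tfrac14+\tfrac74\mathbf 1\{T>\tfrac14\}+(T-2)_+$$

gives $\mathbb P'(T>1/4)>1/5$. By (2) again,

$$\mathbb P(T>1/4)>\frac{e^{-L}}{25}=\frac{\sqrt\delta}{25}\ge\delta.$$

Thus $KW\le8\,\Gamma_N(B,\delta)$. Lemma B.1 gives $K\min\{m,\sqrt{2mB}\}\le2\sqrt2\,\Gamma_N(B,\delta)$. Since $8+2\sqrt2<11$, the proof is complete. ∎

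### B.2 Proof of Thm. 3.2

**Proof of (i).** Let $X=\sum_iX_i$, and assume $\|X\|_2>0$. By independence, $X_i$ integrates to zero in $z_i$. So its Hoeffding component $X_{i,S}$ vanishes unless $i$ belongs to

$$C(S)=\{j\in S:\ S\subseteq N_j\cup\{j\}\}.$$

This set is a clique whenever it is nonempty, and $X_S=0$ when it is empty.

Draw $S$ with probability $\|X_S\|_2^2/\|X\|_2^2$, and let $\nu$ be the law of $C(S)$. By Cauchy–Schwarz and $\|X_i\|_2\le1/2$,

$$\mathbb E[X_iX]=\sum_{S:\,i\in C(S)}\mathbb E[X_{i,S}X_S]\le\tfrac12\sqrt{\nu_i}\,\|X\|_2.$$

Summing over $i$ gives $\|X\|_2\le V_N/2$. Cantelli's inequality and Lemma B.1 finish the proof. ∎

**Proof of (ii).** By Lemma B.1, only the term $V_N/4$ remains. Let $\nu$ attain $V_N$. Let each datum $z_i=(z_{i,C})_C$ have one independent uniform coordinate in $[0,1)$ for each clique $C$. Sums of coordinates are taken modulo 1. The variables

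$$g_C=\Phi^{-1}\Big(\sum_{j\in C}z_{j,C}\Big)$$

are iid standard Gaussians, with the convention $\Phi^{-1}(0)=0$.

A predictor is a pair $(i,v)$, where $i\in[m]$ and $v=(v_C)_C$ is a vector of shifts. With $\operatorname{sign}(0)=0$, its loss on $z=(z_C)_C$ is

$$\ell((i,v),z)=\frac K2\Big(1-\operatorname{sign}\sum_{C\ni i}\sqrt{\nu(C)}\,\Phi^{-1}(v_C+z_C)\Big).$$

Every predictor has risk $K/2$. Let $P_i$ be the Dirac mass at $(i,v)$, where $v_C=\sum_{j\in C\setminus\{i\}}z_{j,C}$ if $i\in C$, and $v_C=0$ otherwise. These priors are $N$-predictive because each $C$ is a clique. They give

$$\Delta(P)=\frac{KV_N}2\,T,\qquad T=\frac1{V_N}\sum_i\operatorname{sign}\sum_{C\ni i}\sqrt{\nu(C)}\,g_C.$$

Let $G=\sum_C\sqrt{\nu(C)}\,g_C$, a standard Gaussian. When $\nu_i>0$, the $i$-th inner sum has correlation $\sqrt{\nu_i}$ with $G$. Hence $\mathbb E[TG]=\sqrt{2/\pi}=\mathbb E|G|$. Part (i) gives $\|T\|_2\le1$. With $A=\{|T|>1/2\}$, Hölder's inequality yields

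$$\sqrt{2/\pi}\le\tfrac12\sqrt{2/\pi}+\|T\|_2\,\|G\|_4\,\mathbb P(A)^{1/4}.$$

As $\|G\|_4^4=3$, we get $\mathbb P(A)\ge1/(12\pi^2)$. By symmetry, $\mathbb P(T>1/2)\ge1/(24\pi^2)>10^{-3}$. ∎

**Proof of (iii).** We use a directed version of a graph of Peeters (1996). The rounds are all pairs $(u_i,v_i)\in\mathbb F_2^k\times\mathbb F_2^k$ with $\langle u_i,v_i\rangle=1$, so $m=(2^k-1)2^{k-1}$. Set $N_i=\{j\ne i:\langle u_j,v_i\rangle=1\}$.

Consider a clique whose vectors $u_j$ span a space of dimension $r$. They lie in an affine hyperplane of that space, so they take at most $2^{r-1}$ values. The vectors $v_i$ of the clique satisfy $r$ independent affine equations, so they take at most $2^{k-r}$ values. Every clique therefore has at most $2^{k-1}$ rounds. By Cauchy–Schwarz,

$$V_N\le\sqrt{m2^{k-1}}=\frac m{\sqrt{2^k-1}}.$$

Take the coin problem and write its data as bits $x_j$. Let round $i$ predict $\bigoplus_{j\in N_i}x_j$. All predictions are correct when $\sum_jx_ju_j=0$, which has probability $2^{-k}$. On this event, $\Delta(P)=Km/2\ge\frac{KV_N}2\sqrt{2^k-1}$. ∎

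### B.3 Proof of Proposition 4.3

**Colours and rounds.** Let $q_1<q_2<\cdots$ be the primes. Put $s=q_{2D}^2$ and $\bar q=q_{4D}$.

A *colour* is a pair $a=(j,\diamond)$ with $j\in[D]$ and $\diamond\in\{<,>\}$. Assign to the $2D$ colours distinct primes $p_a\in\{q_{2D+1},\dots,q_{4D}\}$. Any two of them have product greater than $s$, so

$$\text{each integer in }\{1,\dots,s\}\text{ is divisible by at most one }p_a.\tag{3}$$

Let $\Sigma=\{0,1\}^s$ be an alphabet, equipped with the Hamming distance $d$ and the lexicographic order. The rounds are the words $u=(u_1,\dots,u_D)\in\Sigma^D$, so $n_D=2^{sD}$. Write $u_{<j}=(u_1,\dots,u_{j-1})$.

**Low-rank matrices.** For $a=(j,\diamond)$, define a matrix over $\mathbb F_{p_a}$, indexed by $f,g\in\Sigma^{j-1}$:

$$A_a(f,g)=\prod_{l<j}\big(1-d(f_l,g_l)^{p_a-1}\big).$$

For $j=1$, this is the $1\times1$ matrix $(1)$. By Fermat's little theorem, $A_a(f,g)=1$ if $p_a$ divides every $d(f_l,g_l)$, and $A_a(f,g)=0$ otherwise. In particular, $A_a(f,f)=1$.

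For fixed $f_l$, the distance $d(f_l,g_l)$ is an affine function of the $s$ bits of $g_l$. So the $l$-th factor is a polynomial of degree less than $p_a$ in those bits. Such polynomials form a space of dimension at most $(s+1)^{\bar q}$. Rank is multiplicative under Kronecker products, and therefore

$$\operatorname{rank}_{\mathbb F_{p_a}}A_a\le\rho:=(s+1)^{\bar qD}.\tag{4}$$

**The structure.** Say that $u$ reads $v$ *in colour* $a=(j,\diamond)$ if

$$v_{<j}\ne u_{<j},\qquad A_a(u_{<j},v_{<j})=1,\qquad v_j\diamond u_j.\tag{5}$$

Let $N_u$ be the set of words which $u$ reads in some colour. The first condition ensures that $u\notin N_u$.

**The structure is one-way.** Suppose that $u$ reads $v$ in colour $a$, and that $v$ reads $u$ in colour $a'$. Let $l$ be the first position at which $u$ and $v$ differ.

By the first condition in (5), position $l$ lies in the prefix used by each of the two colours. By the second condition, both $p_a$ and $p_{a'}$ divide $d(u_l,v_l)\in\{1,\dots,s\}$. So $a=a'$ by (3). The third condition now gives both $v_j\diamond u_j$ and $u_j\diamond v_j$, which is impossible for a strict inequality.

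**Encoding.** Let $x=(x_v)_{v\in\Sigma^D}$ be a vector of bits, with total parity $\sigma=\bigoplus_vx_v$. For each colour $a=(j,\diamond)$, letter $c\in\Sigma$ and prefix $f\in\Sigma^{j-1}$, define the partial parity

$$y_{a,c}(f)=\bigoplus_{v:\ v_{<j}=f,\ v_j\diamond c}x_v\ \in\{0,1\}.$$

Regard these values as the elements 0 and 1 of $\mathbb F_{p_a}$. The code is

$$H(x)=\big(\sigma,\ (A_a\,y_{a,c})_{a,c}\big),$$

where each matrix-vector product is computed in its own field $\mathbb F_{p_a}$.

There are $2D2^s$ such products. By (4), each takes at most $\bar q^{\,\rho}$ values. We may thus take

$$\Lambda_D=\big\lceil1+2D\,2^s\rho\log_2\bar q\,\big\rceil.$$

**Decoding.** Fix a round $u$ and a colour $a=(j,\diamond)$. The code contains the field element

$$(A_a\,y_{a,u_j})(u_{<j})=y_{a,u_j}(u_{<j})+\sum_{f\ne u_{<j}:\ A_a(u_{<j},f)=1}y_{a,u_j}(f).$$

Each term of the last sum is a parity of bits $x_v$ for which $v$ satisfies (5). Round $u$ can compute these terms from $x_{N_u}$ and subtract them. It thereby recovers the bit $y_{a,u_j}(u_{<j})$, for every colour $a$.

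Each $v\ne u$ has a unique first position $j$ at which it differs from $u$. At that position, exactly one of $v_j<u_j$ and $v_j>u_j$ holds. So $x_v$ occurs in exactly one of the recovered parities, while $x_u$ occurs in none. Consequently,

$$x_u=\sigma\oplus\bigoplus_{a=(j,\diamond)}y_{a,u_j}(u_{<j}),$$

and $H$ is an index code.

**Sizes.** Chebyshev's estimate gives $s=\Theta(D^2\log^2D)$ and $\bar q=O(D\log D)$. Hence $\log n_D=\Theta(D^3\log^2D)$ and

$$\log\Lambda_D=O\big(s+\bar qD\log(s+1)\big)=O(D^2\log^2D).\qquad∎$$

### B.4 Proof of Thm. 4.1

Identify signs with bits. For $m\le n_D$, keep any $m$ rounds of Proposition 4.3 and fix the other bits to zero. This gives a one-way structure with an index code $H$ of length $\Lambda_D$.

Let $H^*$ be a most likely value of $H$ under uniform bits. Each round applies its decoder to $H^*$ and the bits it reads, guessing 0 if these are inconsistent. All guesses are correct when $H(x)=H^*$. Therefore

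$$\mathbb P(\text{all guesses are correct})\ge2^{-\Lambda_D}.\tag{6}$$

With Dirac priors at the guesses, $\Delta(P)=Km/2$ on this event.

**Proof of (i).** Take the smallest $D\ge2$ with $n_D\ge m$. Then $D^3\log^2D=O(\log m)$ and $\log D=O(\log\log m)$. So

$$\log\Lambda_D=O\big((D^3\log^3D)^{2/3}\big)=O\big((\log m\,\log\log m)^{2/3}\big),$$

and (6) gives the claim. ∎

**Proof of (ii).** Take $D=\lfloor c_1\sqrt t/\log t\rfloor$ and write $n=n_D$. Choose $c_1$ small enough, and then $\delta_0$ small enough. Proposition 4.3 gives $\log\Lambda_D\le t/2$, and we obtain

$$2^{-\Lambda_D-1}>\delta,\qquad\sqrt n\ge\exp(c\,t^{3/2}/\log t),\qquad n\ge400.$$

If $m\le n$, the claim follows from (6). Otherwise, let $r$ be the largest odd integer not exceeding $m/n$, so that $r\ge m/(3n)$.

Replace each word $u$ by a block of $r$ rounds. Let $S_u$ be the sum of the data in that block, and let $x_u=\operatorname{sign}S_u$. Each round of block $u$ reads the blocks $v\in N_u$ and uses a Dirac prior at the guess $\hat x_u$. The remaining rounds read nothing and use uniform priors, so they contribute zero to $\Delta(P)$. This structure is one-way, and

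$$\Delta(P)=\frac K2\sum_u\hat x_uS_u.$$

The signs $x_u$ are iid uniform, and they are independent of the magnitudes $|S_u|$. Since $\mathbb ES_u^2=r$ and $\mathbb ES_u^4\le3r^2$, Hölder's inequality gives $\mathbb E|S_u|\ge\sqrt{r/3}$. By Chebyshev's inequality,

$$\mathbb P\Big(\sum_u|S_u|<\frac{n\sqrt r}2\Big)\le\frac1{(3^{-1/2}-1/2)^2\,n}\le\frac12.$$

By (6) and independence, with probability at least $2^{-\Lambda_D-1}>\delta$, all guesses are correct and $\sum_u|S_u|\ge n\sqrt r/2$. On that event,

$$\Delta(P)\ge\frac K4\,n\sqrt r\ge\frac K7\sqrt{mn}\ge\frac K7\sqrt m\,\exp\Big(\frac{c\,t^{3/2}}{\log t}\Big).\qquad∎$$
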